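# Convex Losses for Unnormalized Distributions: A Structure Theorem and the Optimality of Conditional NCE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study all Fisher-consistent losses for unnormalized distributions that are convex in the log-model. The gradient of every such loss is a reversible Markov generator. For smooth models, it splits into a score matching part with a model-independent weight and a contrastive part. We then show that logistic conditional noise-contrastive estimation (CondNCE) is nearly optimal per model evaluation. Every nonnegative convex loss that reads the model at $K$ points besides the data point determines one fixed noise channel. At every data distribution where the loss is within a factor $\kappa$ of the Cramér–Rao bound, CondNCE with a single noise sample from this channel is within $O(K\kappa\log 2\kappa)$. For two-valued statistics, the variance increases by at most a factor $K$, which is sharp. Consequences include lower bounds for all such losses and a finite-sample guarantee without boundedness assumptions.

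## 1 Introduction

Many estimators avoid the normalizing constant of a statistical model. Ryu, Shah and Wornell [1] organized a large group of them around noise-contrastive estimation (NCE). Their $\alpha$-centered NCE contains maximum likelihood (MLE), pseudo likelihood and interaction screening. Their $f$-CondNCE extends the estimator of Ceylan and Gutmann [2]. They conclude with the hope that this view will extend to estimators not yet found, and will explain how statistical and optimization complexity trade off.

The tractable members of these families are convex in the log-model, so they give a convex program on every exponential family. We take this property as the definition of the class. We ask what its members look like, and which is best. We prove the following.

1. **Structure** (Sec. 2). The gradient of every convex loss is a reversible Markov generator. On the torus it is the sum of a score matching part and a jump part, and weighted score matching is the only local convex loss.
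2. **Optimality of CondNCE** (Sec. 3.1). For a given number of model evaluations, logistic CondNCE with one noise sample matches every nonnegative convex loss based on such evaluations, up to a logarithmic factor. One channel works for all data distributions. This is our main result.
3. **Lower bounds** (Sec. 3.2). With $K$ evaluations per sample, the best inefficiency is $\Theta(1+d/\log(K+1))$ for rapidly mixing distributions on $\{\pm1\}^d$. For strongly log-concave densities, one noise sample is optimal up to $\log^2K$. For an Ising forest, every such loss has exponentially large variance or cost.
4. **Finite samples** (Sec. 4). If any such loss is asymptotically good on an exponential family, then CondNCE is good at finite sample sizes, even with unbounded statistics and parameters.

### 1.1 Related Work

Earlier optimality results for the logistic loss fix the form of the objective and vary a scalar function. Uehara et al. [3] prove such a result for $f$-NCE, as do Bennett [4] and Meng and Wong [5] for normalizing constants. Our Lemma B.2 adapts their Cauchy–Schwarz argument. The competitors here are arbitrary convex functions of many model values, at dependent and adaptively chosen points.

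Particular losses have known links to particular Markov chains. Examples are minimum probability flow [6], score matching [7, 8, 9], block pseudo likelihood [10], and CondNCE viewed as contrastive divergence [11]. In particular, [8, 9, 10] deduce statistical efficiency from rapid mixing, and [8] gives a converse for score matching. We show that convexity forces such a link for every loss.

Local proper scoring rules were characterized on the line in [12, 13] and on discrete spaces in [14]. Hessian conditions for convexity of multiclass proper losses appear in [15]. To our knowledge, the Markov property has not previously been derived from convexity.

The closest analogue of Sec. 3 is due to Pozza and Zanella [16]. They show that a sampler with $K$ proposals gains at most a factor $K$ over a Metropolis chain. They also show that the gain is polylogarithmic for Gaussian random-walk proposals and log-concave targets. Their comparison uses the fact that selection probabilities are at most one. The weights in the gradient of a loss are unbounded, and terms of the gradient can cancel. Most of our proof deals with these two issues.

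### 1.2 Preliminaries: Convex Losses

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite measure $\mu$. All densities are positive. We write $h=\log\phi$ for an unnormalized log-model.

Let $\mathcal U$ be the space of bounded measurable functions, except in Sec. 2.2. The possible data densities form any set $\mathcal Q$ closed under the tilts $q\mapsto qe^u/\mathbb E_qe^u$, $u\in\mathcal U$. A loss may use a random seed $\omega$, independent of the data point $x$.

**Definition 1.1.** A *convex loss* is a real function $\ell(x,\omega;h)$, measurable in $(x,\omega)$, with the following properties.

1. It is unchanged when a constant is added to $h$.
2. For $u_1,\dots,u_k\in\mathcal U$, the map $z\mapsto\ell(x,\omega;h+\sum_iz_iu_i)$ is convex and differentiable.
3. (Fisher consistency.) For $q\in\mathcal Q$, $u\in\mathcal U$ and $x\sim q$, the difference $\ell(x,\omega;\log q+u)-\ell(x,\omega;\log q)$ is integrable and has nonnegative mean.

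A *$K$-query loss* is a nonnegative convex loss computed, for every real function $h$, by an algorithm that reads $h(x)$ and at most $K\ge1$ other values of $h$. The query points may be chosen adaptively, by measurable rules.

Fix $q\in\mathcal Q$. For $u,v\in\mathcal U$, define
$$G_u=\frac{d}{dt}\ell(x,\omega;\log q+tu)\Big|_{t=0},\qquad Lu(x)=\mathbb E_\omega G_u,$$
$$\mathcal E(u,v)=-\mathbb E_q[v\,Lu],\qquad \mathcal E(u)=\mathcal E(u,u),\qquad J(u)=\mathbb E\,G_u^2 .$$

Consider the family $\phi_\theta=qe^{\theta u}$ with true parameter $0$. The population loss has Hessian $\mathcal E(u)$ (Appendix A.1). By the theory of convex M-estimators [17], the empirical minimizer has asymptotic variance
$$V_\ell(u)=J(u)/\mathcal E(u)^2 .$$
We set $V_\ell(u)=\infty$ if $\mathcal E(u)=0$ or $J(u)=\infty$. The Cramér–Rao bound is $1/\mathrm{Var}_q(u)$.

For a measurable $T:\mathcal X\to\mathbb R$ that is not a.s. constant, define the *inefficiency*
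$$\kappa_T(\ell,q)=\sup_u\ \mathrm{Var}_q(u)\,V_\ell(u)\ \ge1 .$$
The supremum is over bounded functions of $T$ that are not a.s. constant. We write $\kappa(\ell,q)$ when $T$ is injective, so that all $u\in\mathcal U$ are allowed. A bound on $\kappa$ also controls families with many parameters: by Lemma B.1, the asymptotic covariance of a $K$-query loss is at most $4\kappa$ times that of MLE.

**Logistic CondNCE.** Given a channel $\pi$, let $M=\mu(dx)\pi(dy|x)$ and $\Lambda=M+M^{\mathsf T}$, where $\mathsf T$ swaps the coordinates. Choose $m=dM/d\Lambda$ with $m(x,y)+m(y,x)=1$. With $y\sim\pi(\cdot|x)$, the loss is
$$\ell_\pi=\log\Big(1+\frac{m(y,x)\,e^{h(y)}}{m(x,y)\,e^{h(x)}}\Big).$$
This is the negative log-likelihood of the order of the pair $\{x,y\}$, so it is a $1$-query loss. For symmetric $\pi$ it is half the $f_{\log}$-CondNCE loss of [1].

## 2 Two Parts of a Convex Loss

### 2.1 Convexity Forces a Markov Generator

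**Theorem 2.1** (Convex losses: Markov structure). *Let $\ell$ be a convex loss and $q\in\mathcal Q$.*

1. *The operator $L$ is a reversible Markov generator, in the sense that $L1=0$, $\mathbb E_q[vLu]=\mathbb E_q[uLv]$, and $Lu\ge0$ a.e. on the set where $u$ attains its minimum.*
2. *If $\ell$ is a $K$-query loss, let $y_1,\dots,y_k$ be the distinct points other than $x$ that it reads on input $h\equiv0$. Then, for every $h$,*
$$\ell(x,\omega;h)=F_{x,\omega}\big(h(y_1)-h(x),\dots,h(y_k)-h(x)\big).$$
*For a.e. $(x,\omega)$, the function $F_{x,\omega}$ is convex and nondecreasing in each argument.*

On a finite space, part 1 says that $L$ is the rate matrix of a reversible chain. Part 2 says that every $K$-query loss is noise-contrastive. It draws noise points without looking at the model, and penalizes the model for favoring them over the data point. The table shows the generators of some known losses.

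| Loss | Process generated by $L$ |
|---|---|
| MLE | independent resampling from $q$ |
| $\alpha$-centered NCE with noise $q_{\mathsf n}$, $\alpha\in[0,1]$ | jumps to the density $\propto q^\alpha q_{\mathsf n}^{1-\alpha}$, at rate $\propto(q_{\mathsf n}/q)^{1-\alpha}$ |
| Pseudo likelihood | Glauber dynamics |
| Logistic CondNCE | Barker's chain with proposal $\pi$ |
| Score matching | Langevin diffusion |

### 2.2 Score Matching and Jumps

We now allow any dependence on a smooth model, including derivatives of all orders and integrals. Let $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$ with Lebesgue measure. Let $\mathcal U=C^\infty(\mathcal X)$, and let $\mathcal Q$ consist of the smooth densities. We apply $\sin$ coordinatewise.

**Theorem 2.2** (Convex losses: Lévy–Khintchine form). *Let $\ell$ be a convex loss such that $Lu$ is continuous for all $q$ and $u$. There is a matrix field $D(x)\succeq0$, independent of $q$, such that for each $q$ and a.e. $x$,*
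$$Lu(x)=\mathrm{tr}(D\nabla^2u)+b_q^\top\nabla u+\int\big[u(y)-u(x)-\nabla u(x)^\top\sin(y-x)\big]\nu_q(x,dy).\tag{1}$$
*Here $b_q$ is a vector field, and $q(dx)\nu_q(x,dy)$ is a symmetric nonnegative measure. The Hessian of the population loss is*
$$\mathcal E(u)=\mathbb E_q[\nabla u^\top D\nabla u]+\tfrac12\,\mathbb E_q\!\int(u(y)-u(x))^2\,\nu_q(x,dy).\tag{2}$$
*If $\ell(x,\omega;h)$ depends only on the germ of $h$ at $x$, then, in the sense of distributions,*
$$\mathbb E_\omega[\ell(x,\omega;h)-\ell(x,\omega;0)]=\mathrm{div}(D\nabla h)+\tfrac12\nabla h^\top D\nabla h .$$

**Remark 2.1.** The last expression is the weighted score matching loss. Proper local rules exist at every even order [12], and convexity excludes all the others. No finite order is assumed in the theorem.

## 3 Comparing the Estimators

### 3.1 CondNCE Is Nearly Optimal

The *channel of a $K$-query loss* is defined as follows. Given $x$, draw $\omega$ and a uniform index $j\in\{1,\dots,K\}$. Return the point $y_j$ of Theorem 2.1, or return $x$ if $j>k$. This channel depends only on the loss.

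**Theorem 3.1** (CondNCE: optimality among convex losses). *Let $\ell$ be a $K$-query loss with channel $\pi$. The following hold for every $q\in\mathcal Q$.*

1. *For every two-valued statistic $u$,*
$$V_{\ell_\pi}(u)\le K\,V_\ell(u).$$
2. *For every $T$, with $\kappa=\kappa_T(\ell,q)$,*
$$\kappa_T(\ell_\pi,q)\le2^{12}K\kappa\,(12+\log_2\kappa).$$

With $n$ data points, $\ell$ may use $nK$ noise points. The theorem compares it with CondNCE run on $nK$ pairs. Thus the number of noise evaluations is held fixed, and the number of data points is not.

**Remark 3.1** (The factor $K$ is exact). On a space with $K+1$ points, MLE is a $K$-query loss with $\kappa=1$. For any channel, some pair $x\ne y$ has $\pi(y|x)+\pi(x|y)\le2/K$. Let $q$ tend to the uniform distribution on that pair. Formula (5) below gives $\liminf V_{\ell_\pi}(1_{\{x\}})\ge4K$, while the variance of MLE tends to $4$. Hence no choice of channel improves part 1.

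**Remark 3.2** (Sampling). By (5), $\kappa(\ell_\pi,q)$ is the inverse spectral gap of Barker's chain with proposal $\pi$. One step of this chain needs one run of $\ell$ on $h\equiv0$ and one new model evaluation. So a $K$-query loss with inefficiency $\kappa$ yields an explicit sampler with inverse gap $O(K\kappa\log2\kappa)$.

**Proof Sketch.** By Theorem 2.1, $G_u=\sum_jw_j(u(y_j)-u(x))$ with $w_j\ge0$. For two-valued $u$ these terms cannot cancel, and Cauchy–Schwarz gives part 1. For general $u$ we test the loss on copies of $u$ clipped to short intervals. No cancellation occurs when some jump crosses the whole interval. Only $O(\log2\kappa)$ relative interval lengths are needed, since shorter jumps carry at most half of $\mathcal E(u)$. Appendix B gives the details.

### 3.2 What More Noise Samples Can Buy

The effect of $K$ and of the noise level in high dimensions is left open in [1]. The next theorem addresses it for all $K$-query losses. We assume that $\mathcal Q$ contains the distributions named, and $c,C>0$ denote absolute constants.

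**Theorem 3.2** (Convex losses: lower and upper bounds). *Let $\ell$ be any $K$-query loss.*

1. *(Ising forests.) On $\{\pm1\}^d$, there are $\varepsilon_i\in\{\pm1\}$ and $c_i\in\{1,2\}$ such that, in the family*
$$\phi_\theta(x)=\exp\Big(\theta x_1x_2+\sum_{i\ge3}\varepsilon_ix_ix_{c_i}\Big),$$
*the asymptotic variance of $\ell$ at $\theta=0$ is at least $1.2^{d-2}/K$. That of MLE is $1$.*
2. *(Rapid mixing.) Some product distribution on $\{\pm1\}^d$ with means $\pm\frac12$ has $\kappa(\ell,q)\ge cd/\log(K+1)$. Conversely, block pseudo likelihood with $K$ queries has*
$$\kappa\le2+\frac{2}{\gamma\lfloor\log_2(K+1)\rfloor}$$
*at every $q$ whose random-scan Glauber dynamics has spectral gap $\gamma$.*
3. *(Log-concavity.) Let $\chi\ge1$, $k=\lceil\ln K\rceil+2$ and $d\ge4k+2$. Some Gaussian on $\mathbb R^d$ with covariance $I\preceq\Sigma\preceq\chi I$ has*
$$\kappa(\ell,q)\ge\chi d/(512k^2).$$
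*Conversely, CondNCE with $\pi(\cdot|x)=\mathcal N(x,I/2d)$ has $\kappa\le C\chi d$ whenever $\log q\in C^2$ and $\chi^{-1}I\preceq-\nabla^2\log q\preceq I$.*

**Remark 3.3.** Product distributions have $\gamma=1/d$. Hence, for fixed $c_0\in(0,1]$, block pseudo likelihood is minimax optimal up to a constant on the class $\{\gamma\ge c_0/d\}$. The bounds of [1] grow exponentially with the parameter norm. Part 1 shows that, for fixed $K$, no $K$-query loss avoids such growth in the $\ell_1$ norm, even where MLE does.

## 4 Finite-Sample Analysis

Let $q_\theta\propto\exp(h_0+\langle\theta,\psi\rangle)$, where $h_0$ and $\psi:\mathcal X\to\mathbb R^p$ are measurable. Let $\Theta$ be any set of normalizable parameters. Neither $\psi$ nor $\Theta$ need be bounded.

**Theorem 4.1** (CondNCE: finite-sample guarantee). *Draw $n$ independent pairs from $q_{\theta^\star}(dx)\pi(dy|x)$, where $\theta^\star\in\Theta$. Let $\hat\theta\in\Theta$ be a measurable estimator whose summed loss $\ell_\pi$ is within $1$ of the infimum. Put $\tau=\sup_{\theta\in\Theta}\kappa(\ell_\pi,q_\theta)$. With probability at least $1-\delta$,*
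$$\mathrm{TV}(q_{\hat\theta},q_{\theta^\star})^2\le\frac{2\tau}{n}\Big(p\log_2(2n^3+1)+\log_2\frac{28}\delta\Big).$$

Combining this with Theorem 3.1 gives the following.

**Corollary 4.1.** *Suppose some $K$-query loss has $\kappa(\ell,q_\theta)\le\kappa$ for all $\theta\in\Theta$. Then CondNCE with its channel learns the family to total variation $\epsilon$ from $\tilde O(K\kappa p/\epsilon^2)$ samples.*

**Remark 4.1.** For families inside the log-concave class of Theorem 3.2, Gaussian CondNCE needs $\tilde O(\chi dp/\epsilon^2)$ samples. This covers unbounded statistics, which [1] leaves open.

## 5 Discussion and Conclusion

**Scope of the Comparison.** Nonnegativity of a $K$-query loss is used only to prove that $F_{x,\omega}$ is nondecreasing. The results therefore also cover losses where this is evident, such as $f_0$- and $f_1$-CondNCE. Losses that use derivatives or exact integrals fall under Sec. 2 but not under Theorem 3.1. Losses that couple several data points are not covered. Part 2 of Theorem 3.1 compares worst cases over functions of $T$, and makes no such claim for a single many-valued statistic. We do not know whether its logarithm can be removed.

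**Data-Dependent Noise.** If the loss is built from an independent pilot sample, Theorem 3.1 applies conditionally on that sample. Theorem 3.2 concerns losses fixed in advance, and a pilot estimate can evade its examples.

**Conclusion.** Among convex losses based on model evaluations, the choice that matters is the channel. Once it is fixed, the logistic loss with one noise sample is nearly optimal per evaluation, and its statistical cost is the inverse spectral gap of a Markov chain.

## Appendix A. Basic Properties

We abbreviate $\ell(h)=\ell(x,\omega;h)$ and $\Delta u=u(y)-u(x)$.

### A.1 Proof of Theorem 2.1

Let $h=\log q$. Invariance under constants gives $L1=0$.

**Symmetry.** For a vector $\Psi$ of functions in $\mathcal U$, set
$$R(z,z')=\mathbb E_q\big[e^{z\cdot\Psi}\big(\ell(h+z'\cdot\Psi)-\ell(h)\big)\big].$$
A differentiable convex function is $C^1$. If it vanishes at $0$, its value and gradient on a centered cube are bounded by a constant times its largest absolute value at the vertices of a larger cube. Dominated convergence therefore shows that $R$ is $C^1$, and justifies the differentiations below.

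Fisher consistency gives $\nabla_{z'}R(z,z)=0$. In particular, $\mathbb E_qLu=0$. It also follows that $\Phi(z)=R(z,z)$ has gradient
$$\nabla\Phi(z)=\mathbb E_q\big[\Psi e^{z\cdot\Psi}\big(\ell(h+z\cdot\Psi)-\ell(h)\big)\big],$$
which is again $C^1$. The Hessian of $\Phi$ at $0$ has entries $\mathbb E_q[\Psi_iL\Psi_j]$, so this matrix is symmetric.

Moreover,
$$\partial_{z'_i}R(0,z)=\mathbb E_q\big[(1-e^{z\cdot\Psi})\,\partial_{z_i}\ell(h+z\cdot\Psi)\big]=\sum_j\mathcal E(\Psi_i,\Psi_j)z_j+o(|z|).$$
Thus $\mathcal E$ is the population Hessian.

**Positivity.** For $t>0$, consistency at the tilt by $-tu$, followed by convexity, gives
$$0\ge\mathbb E_q\big[e^{-tu}\big(\ell(h-tu)-\ell(h)\big)\big]\ge-t\,\mathbb E_q[e^{-tu}Lu].\tag{3}$$
If $u\ge0$, letting $t\to\infty$ gives $\mathbb E_q[1_{\{u=0\}}Lu]\ge0$. For measurable $A\subset\{u=0\}$, apply this to $u+\epsilon1_{A^c}$ and let $\epsilon\to0$. We obtain $\mathbb E_q[1_ALu]\ge0$, which proves part 1.

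**The queries do not depend on the model.** Fix $(x,\omega)$ and let $Y=\{x,y_1,\dots,y_k\}$. If $u\in\mathcal U$ vanishes on $Y$, the algorithm runs identically on $0$ and on every multiple of $u$. For bounded $g$, convexity gives
$$\ell(g+tu)\le\tfrac12\ell(2g)+\tfrac12\ell(0)\qquad\text{for all }t\in\mathbb R.$$
A convex function on $\mathbb R$ that is bounded above is constant. Hence $\ell(g)$ depends only on $g|_Y$.

An arbitrary $g$ agrees with a bounded function on $Y$ and on the points read on input $g$. So the same conclusion holds for all $g$. Invariance under constants gives the stated form.

**Monotonicity.** For a measurable set $A$, let $r_t=(\ell(h-t1_A)-\ell(h))/t$. By convexity, $r_t$ increases to a limit $r_\infty$. Since $\ell\ge0$, we have $r_\infty\ge0$. For $t\ge1$, (3) gives
$$\mathbb E[1_{A^c}r_t]\le-e^{-t}\,\mathbb E[1_Ar_1].$$
By monotone convergence, $r_\infty=0$ a.s. on $\{x\notin A\}$.

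This holds simultaneously for all $A$ in a countable algebra that separates points. For each $j$, some such $A$ meets $Y$ only in $y_j$. Thus $F_{x,\omega}$ is bounded above on a ray in direction $-e_j$. A finite convex function with this property is nondecreasing in coordinate $j$ everywhere. ∎

### A.2 Proof of Theorem 2.2

The proofs of symmetry and of (3) apply with $\mathcal U=C^\infty$. Write $L_h$ for the operator at $q\propto e^h$. Put $\rho_x(y)=\sum_i(1-\cos(y_i-x_i))$.

**Representation.** Suppose $u$ has a global minimum at $x$. Then $v=u+\epsilon\rho_x$ has a unique minimum there, so the density proportional to $qe^{-tv}$ concentrates at $x$ as $t\to\infty$. By (3) and continuity, $L_hv(x)\ge0$. Letting $\epsilon\to0$ gives $L_hu(x)\ge0$.

Courrège's theorem [18] states that a linear map $C^\infty\to C^0$ with this property, which annihilates constants, has the form (1). The theorem provides a matrix $D_h(x)\succeq0$ and a nonnegative kernel $\nu_q(x,\cdot)$ on $\mathcal X\setminus\{x\}$ that integrates $\rho_x$.

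Symmetry of $L_h$, applied to functions with disjoint supports, shows that $q(dx)\nu_q(x,dy)$ is symmetric. The identity $2\mathcal E(u)=\mathbb E_q[L_h(u^2)-2uL_hu]$ then gives (2), with $D_h$ in place of $D$.

**The matrix does not depend on $h$.** Fix $\xi\in\mathbb Z^d$. For integers $k\ge1$, let $v_k(y)$ be $k^{-2}\cos(k\xi\cdot y)$ or $k^{-2}\sin(k\xi\cdot y)$. These functions are bounded in $C^2$, so
$$|v_k(y)-v_k(x)-\nabla v_k(x)^\top\sin(y-x)|\le C_\xi\,\rho_x(y).$$
The minimum principle now shows that $L_hv_k$ is bounded, uniformly in $x$ and $k$.

Let $S(h)=\mathbb E_\omega[\ell(h)-\ell(0)]$ and $R_h(v)=S(h+v)-S(h)-L_hv\ge0$. Consistency at $h+v$, together with $\int e^hL_hv=0$, gives
$$\int e^{h+v}R_h(v)\le-\int e^h(e^v-1)L_hv .$$
Hence $R_h(tv_k)\to0$ in $L^1$ for each fixed $t\in\mathbb R$.

Convexity gives $S(h+tv_k)\ge L_0(h+tv_k)$. Equivalently,
$$t\,(L_0-L_h)v_k\le R_h(tv_k)+R_0(h).$$
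Using both signs of $t$, we get $\limsup_k\|(L_0-L_h)v_k\|_1\le\|R_0(h)\|_1/|t|$. Since $t$ is arbitrary, $(L_0-L_h)v_k\to0$ in $L^1$.

Now let $u_{k,x}(y)=k^{-2}(1-\cos(k\xi\cdot(y-x)))$. By (1) and dominated convergence, $L_hu_{k,x}(x)\to\xi^\top D_h(x)\xi$. Up to a constant, $u_{k,x}$ is a combination of the two functions $v_k$ with coefficients in $[-1,1]$. Therefore $\xi^\top D_h\xi=\xi^\top D_0\xi$ a.e. for every $\xi$, and we take $D=D_0$.

**Local losses.** If $\ell$ is local, then $L_hu(x)=0$ whenever $u$ vanishes near $x$. Thus $\nu_q=0$. Polarizing (2) gives
$$-\int e^hvL_hu=\int e^h\nabla v^\top D\nabla u .$$
Replacing $v$ by $e^{-h}v$ yields $L_hu=\mathrm{div}(D\nabla u)+\nabla h^\top D\nabla u$. The claim follows from $S(h)=\int_0^1L_{th}h\,dt$. ∎

## Appendix B. Asymptotic Guarantees

### B.1 Two Lemmas

Fix a $K$-query loss and $q\in\mathcal Q$. By Theorem 2.1,
$$G_u=\sum_jw_j\Delta_ju,\qquad\Delta_ju=u(y_j)-u(x),\qquad w_j\ge0\ \text{ a.s.}$$
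Define the off-diagonal measure $\mathsf C=\mathbb E\sum_jw_j\delta_{(x,y_j)}$. For disjoint $A$ and $B$,
$$\mathsf C(A\times B)=\mathbb E_q[1_AL1_B]=\mathsf C(B\times A)<\infty.$$
Countably many such rectangles cover the off-diagonal, so $\mathsf C$ is symmetric. Since $(\Delta u)^2=\Delta(u^2)-2u(x)\Delta u$ and $\mathbb E_qL(u^2)=0$,
$$\mathcal E(u)=\tfrac12\int(\Delta u)^2d\mathsf C.\tag{4}$$
If $u$ is a.s. constant, then $\mathcal E(u)=0$, and (4) gives $J(u)=0$.

For a channel $\pi$, put $s=q(x)m(x,y)$, $s'=q(y)m(y,x)$, and
$$\sigma(x,y)=\frac{s'}{s+s'},\qquad\mathsf B_q=\frac{ss'}{2(s+s')}\Lambda,\qquad\mathcal B_q(u)=\int(\Delta u)^2d\mathsf B_q.$$
Barker's chain accepts the proposal $y$ with probability $\sigma$, and $\mathcal B_q$ is its Dirichlet form. The law of $(x,y)$ is $s\Lambda$, and the symmetrization of $\sigma^2s\Lambda$ is $\mathsf B_q$. The loss $\ell_\pi$ has weight $w=\sigma$. For this loss, therefore,
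$$J=\mathcal E=\mathcal B_q,\qquad V_{\ell_\pi}(u)=1/\mathcal B_q(u).\tag{5}$$

From now on, $J$ and $\mathcal E$ refer to $\ell$, and $\pi$ is its channel. The first lemma begins with a Kantorovich-type argument.

**Lemma B.1.** *Suppose $\kappa=\kappa_T(\ell,q)<\infty$. There are $a,b>0$ with $ab\le4\kappa$ such that every bounded function $u$ of $T$ satisfies*
$$J(u)\le a\,\mathcal E(u),\qquad\mathrm{Var}_q(u)\le b\,\mathcal E(u),\qquad\int u(x)^21_{\{T(x)\ne T(y)\}}d\mathsf C\le a\,\mathbb E_qu^2.$$
*If $T$ is injective, then also $\mathbb E\sum_jw_j^2\le a^2$.*

*Proof.* Work modulo a.s. constant functions. Since $\kappa<\infty$, the form $J$ is finite and $\mathcal E$ is an inner product. Let $a=\sup J/\mathcal E$ and $b=\sup\mathrm{Var}_q/\mathcal E$. By Cauchy–Schwarz,
$$\mathcal E(u)^2\le\mathrm{Var}_q(u)J(u).\tag{6}$$
In particular, $a$ and $b$ are positive.

On the span of any two functions, let $a',b'$ be the top eigenvalues of $J$ and $\mathrm{Var}_q$ relative to $\mathcal E$. Choose unit eigenvectors $e_1,e_2$ with $\mathcal E(e_1,e_2)\ge0$. The unit vector along $e_1+e_2$ has squared inner product at least $1/2$ with each. At this vector, $J\ge a'/2$ and $\mathrm{Var}_q\ge b'/2$. Hence $a'b'\le4\kappa$, and so $ab\le4\kappa$.

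By (6), $\mathcal E(u)\le a\mathrm{Var}_q(u)$. For an event $A$ determined by $T$, this gives $\mathsf C(A\times A^c)\le aq(A)$. Split $A$ according to finer and finer dyadic intervals of $T$, and sum this bound over the pieces. In the limit,
$$\mathsf C\{x\in A,\ T(x)\ne T(y)\}\le aq(A),$$
which implies the third inequality.

Finally, let $T$ be injective, and let $(A_i)$ be such a partition of $\mathcal X$. Then $\sum_iJ(1_{A_i})\le a\sum_i\mathcal E(1_{A_i})\le a^2$. Once the partition separates $x,y_1,\dots,y_k$, we have $\sum_iG_{1_{A_i}}^2\ge\sum_jw_j^2$. Fatou's lemma completes the proof. ∎

**Lemma B.2.** *For symmetric functions $g_1,g_2\ge0$ on $\mathcal X^2$,*
$$\Big(\tfrac12\int g_1g_2\,d\mathsf C\Big)^2\le K\ \mathbb E\Big[\sum_jw_j^2g_1(x,y_j)^2\Big]\int g_2^2\,d\mathsf B_q.$$

*Proof.* The measure $\mathsf C$ is symmetric and $\sigma(x,y)+\sigma(y,x)=1$. Therefore
$$\tfrac12\int g_1g_2\,d\mathsf C=\mathbb E\sum_jw_j\,(g_1g_2\sigma)(x,y_j).$$
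Apply Cauchy–Schwarz, and use
$$\mathbb E\sum_j(g_2\sigma)^2(x,y_j)\le K\int g_2^2\sigma^2s\,d\Lambda=K\int g_2^2\,d\mathsf B_q.\qquad∎$$

### B.2 Proof of Theorem 3.1

**Part 1.** If $u$ is two-valued, all nonzero $\Delta_ju$ have the same sign. Hence $J(u)\ge\mathbb E\sum_jw_j^2(\Delta_ju)^2$. Lemma B.2 with $g_1=g_2=|\Delta u|$ gives $\mathcal E(u)^2\le KJ(u)\mathcal B_q(u)$. Now use (5).

**Part 2.** We may assume $\kappa<\infty$. First let $u\ge0$ be a bounded function of $T$ with $q(u>0)\le1/2$. Then
$$\mathbb E_qu^2\le2\mathrm{Var}_q(u)\le2b\,\mathcal E(u).\tag{7}$$
Put $\delta=1/(4\sqrt\kappa)$. Call a pair $(x,y)$ *long* if $|\Delta u|>\delta\max\{u(x),u(y)\}$.

*Step 1: long pairs carry half of $\mathcal E(u)$.* By symmetry of $\mathsf C$, Lemma B.1 and (7), the other pairs contribute to (4) at most
$$\delta^2\int u(x)^21_{\{T(x)\ne T(y)\}}d\mathsf C\le2ab\delta^2\mathcal E(u)\le\tfrac12\mathcal E(u).$$

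*Step 2: a family of intervals.* Let $\mathcal P_k$ be obtained by splitting each octave $[2^i,2^{i+1}]$, $i\in\mathbb Z$, into $2^k$ equal intervals. Let $N=\lfloor\log_2(16/\delta)\rfloor$.

Consider a long pair with values $z<z'$, and put $\lambda=z'-z$. We claim that $[z,z']$ contains some $I\in\mathcal P_k$ with $1\le k\le N$ and $|I|>\lambda/16$.

The interval $[z'-\lambda/2,z']$ lies in $[z'/2,z']$, so it is covered by two octaves of length less than $z'$. One of them, $O$, meets it in length at least $\lambda/4$. Take the least $k$ with $2^{-k}|O|\le\lambda/8$. Then $k\ge1$ and $2^{-k}|O|>\lambda/16$, so $2^k<16/\delta$. The intersection is at least two grid steps long, and thus contains a member of $\mathcal P_k$. This proves the claim.

*Step 3: no cancellation.* Let $u_I$ be $u$ clipped to the interval $I$. Say that $j$ *crosses* $I$ if $I$ lies between $u(x)$ and $u(y_j)$. If some $j$ crosses $I$, then $u_I(x)$ is an endpoint of $I$. In that case all nonzero $\Delta_{j'}u_I$ have the same sign. Consequently,
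$$G_{u_I}^2\ge|I|^2\sum_jw_j^21_{\{j\text{ crosses }I\}}.$$
For each $k$ we have $\sum_{I\in\mathcal P_k}|\Delta u_I|=|\Delta u|$, and hence $\sum_{I\in\mathcal P_k}\mathcal E(u_I)\le\mathcal E(u)$. By Step 2 and Lemma B.1,
$$\mathbb E\sum_jw_j^2(\Delta_ju)^21_{\{(x,y_j)\text{ long}\}}\le256\sum_{k=1}^N\sum_{I\in\mathcal P_k}J(u_I)\le256\,Na\,\mathcal E(u).$$

*Step 4: comparison.* Apply Lemma B.2 with $g_1=|\Delta u|1_{\text{long}}$ and $g_2=|\Delta u|$. Steps 1 and 3 give
$$\tfrac14\mathcal E(u)^2\le256\,KNa\,\mathcal E(u)\mathcal B_q(u).$$
With (7) and $ab\le4\kappa$, this yields $\mathbb E_qu^2\le2^{13}KN\kappa\,\mathcal B_q(u)$.

For a general bounded function $u$ of $T$, subtract a median and apply this bound to the positive and negative parts. We have $\mathrm{Var}_q(u)\le\mathbb E_qu_+^2+\mathbb E_qu_-^2$ and $\mathcal B_q(u_+)+\mathcal B_q(u_-)\le\mathcal B_q(u)$. Since $N\le6+\frac12\log_2\kappa$, the result follows from (5). ∎

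### B.3 Proof of Theorem 3.2

We use two inequalities. For the first, put a prior on $q$ with mean $\bar q$, and let
$$\beta(x,y)=\frac{\mathbb E_{\rm prior}\sqrt{q(x)q(y)}}{\sqrt{\bar q(x)\bar q(y)}}.$$
We have $\mathsf B_q\le\frac14\sqrt{ss'}\Lambda$. Average this over the prior and apply the arithmetic–geometric mean inequality. For symmetric $g\ge0$, we get
$$\mathbb E_{\rm prior}\int g\,d\mathsf B_q\le\tfrac14\,\mathbb E_{\bar q(dx)\pi(dy|x)}[g\beta].\tag{8}$$
This step uses that $\pi$ does not depend on $q$.

For the second, assume $\kappa=\kappa(\ell,q)<\infty$. Let $\Psi$ be a square-integrable vector statistic and $\Gamma=\|\Delta\Psi\|^2$. For every $t>0$,
$$\mathrm{tr}\,\mathrm{Cov}_q(\Psi)\le4\kappa\Big[t+\Big(K\int_{\Gamma>t}\Gamma^2d\mathsf B_q\Big)^{1/2}\Big].\tag{9}$$
Indeed, Lemma B.1 and truncation give $\mathrm{tr}\,\mathrm{Cov}_q(\Psi)\le\frac b2\int\Gamma\,d\mathsf C$. On $\{\Gamma\le t\}$, use that $\mathsf C$ has total mass at most $a$. On $\{\Gamma>t\}$, use Lemma B.2 with $g_1=1$, together with $\mathbb E\sum_jw_j^2\le a^2$.

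**Part 1.** Draw all $\varepsilon_i$ and $c_i$ independently and uniformly. Then $\bar q$ is uniform. If $x_1x_2\ne y_1y_2$, then for each $i\ge3$ exactly one $c\in\{1,2\}$ satisfies $x_ix_c=y_iy_c$. For such pairs,
$$\beta(x,y)=\Big(\frac{1+1/\cosh1}{2}\Big)^{d-2}\le1.2^{-(d-2)}.$$
By (8), some $q$ has $\mathcal B_q(x_1x_2)\le1.2^{-(d-2)}$. Apply Theorem 3.1(1). The Fisher information is $\mathrm{Var}_q(x_1x_2)=1$.

**Part 2.** Draw the signs of the means uniformly and take $\Psi=x/2$. Then $\Gamma$ is the Hamming distance, $\beta=(\sqrt3/2)^\Gamma$, and $\mathrm{tr}\,\mathrm{Cov}_q(\Psi)=3d/16$. For $t=C\log(K+1)$ with $C$ large, (8) gives a $q$ with $K\int_{\Gamma>t}\Gamma^2d\mathsf B_q\le1$. The lower bound follows from (9).

For the upper bound, draw $r=\lfloor\log_2(K+1)\rfloor$ independent uniform coordinates, forming a set $S$. Use the negative conditional log-likelihood of $x_S$ given $x_{S^c}$. This is a $K$-query loss, with
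$$J(u)=\mathcal E(u)=\mathbb E\,\mathrm{Var}_q(u\mid x_{S^c}).$$

Obtain $x'$ from $x$ by Glauber updates at the drawn coordinates. Given these coordinates, both points have law $q$ and they agree outside $S$. The triangle inequality gives $\mathbb E(u(x)-u(x'))^2\le4\mathcal E(u)$. The Glauber kernel is positive semidefinite, so the left side is at least $2(1-(1-\gamma)^r)\mathrm{Var}_q(u)$. Thus $\kappa\le2/(1-e^{-r\gamma})\le2+2/(r\gamma)$.

**Part 3.** Let $v$ be a uniform unit vector and $\Sigma=I+(\chi-1)vv^\top$. Let $q=\mathcal N(\zeta,\Sigma)$, where $\zeta\sim\mathcal N(0,2\chi I-\Sigma)$. Conditionally on $v$, the mean density is $\bar q=\mathcal N(0,2\chi I)$, which does not depend on $v$.

With $A=I-\Sigma/(2\chi)$, the posterior of $\zeta$ given $x$ is $\mathcal N(Ax,A\Sigma)$. The quantity $\beta(x,y)$ is the Hellinger affinity of the posteriors given $x$ and given $y$. Put $z=y-x$, and let $z_\perp$ be its component orthogonal to $v$. Then
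$$\beta(x,y)=\exp(-z^\top A\Sigma^{-1}z/8)\le\exp(-\|z_\perp\|^2/16).$$

Take $\Psi=v^\top x$, which has variance $\chi$. For fixed $z\ne0$ we have $\Gamma=W\|z_\perp\|^2$. Here $W$ is distributed as a ratio of independent chi-squared variables with $1$ and $d-1$ degrees of freedom. Since $d\ge4k+2$,
$$\mathbb EW^k=\frac{(2k-1)!!}{(d-3)(d-5)\cdots(d-1-2k)}\le(4k/d)^k.$$
Also $\sup_{r>0}r^ke^{-r/16}=(16k/e)^k$. With $t=64k^2/d$, it follows that
$$\mathbb E_v[\Gamma^21_{\{\Gamma>t\}}\beta]\le t^{2-k}\,\mathbb E_v[\Gamma^k\beta]\le t^2e^{-k}.$$
Apply (8) for each $v$ and average over $v$. Some $(v,\zeta)$ has $K\int_{\Gamma>t}\Gamma^2d\mathsf B_q\le t^2$. Then (9) gives $\kappa\ge\chi/(8t)$, as claimed.

For the upper bound we use [19, Theorem 1]. For the stated densities, the Metropolis chain with proposal $\mathcal N(x,\epsilon^2I)$ has spectral gap at least $1.972\times10^{-4}\,\epsilon^2e^{-2d\epsilon^2}/\chi$. Barker's acceptance probability is at least half that of Metropolis. Take $\epsilon^2=1/(2d)$ and use (5). ∎

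## Appendix C. Finite-Sample Guarantees

We prove Theorem 4.1 by a likelihood-ratio argument in the style of [20], combined with a ghost sample.

For a pair $z=(x,y)$, define $s_\theta,s'_\theta$ as in Appendix B.1, and let $\eta_\theta(z)=s_\theta/(s_\theta+s'_\theta)$. The loss is $-\log\eta_\theta(z)$. Given the unordered pair, the order $z$ has probability $\eta_\star(z)=\eta_{\theta^\star}(z)$. When $x=y$, we regard the order as a fair coin. Put
$$H_\theta(z)=1-\sqrt{\eta_\theta\eta_\star}-\sqrt{(1-\eta_\theta)(1-\eta_\star)}\in[0,1],\qquad\bar H(\theta)=\mathbb EH_\theta(z).$$
The function $H_\theta$ does not depend on the order of the pair.

**Step 1: bounding $\bar H(\hat\theta)$.** Let $z_1,\dots,z_n$ be the data and $z_1',\dots,z_n'$ an independent copy. For each $i$, condition on the two unordered pairs, without revealing which belongs to the data. Fix a reference order for each of these $2n$ pairs.

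At each pair, $\eta_\theta$ is either constant or the sigmoid of an affine function of $\theta$. The conditions $\eta_\theta>j/n^2$, for $1\le j\le n^2$, therefore define at most $2n^3$ half-spaces. These split $\Theta$ into at most $(2n^3+1)^p$ cells.

Choose a representative $\vartheta$ in each cell. Within a cell, $\sqrt{\eta_\theta}$ and $\sqrt{1-\eta_\theta}$ vary by at most $1/n$. Hence $H_\theta$ varies by at most $\sqrt2/n$. With $\lambda=1+\sqrt2/n$, every $\theta$ satisfies
$$\prod_i\sqrt{\frac{\eta_\theta(z_i)}{\eta_\star(z_i)}}\,\big(1+H_\theta(z_i')\big)\le\sum_\vartheta\prod_i\frac{\sqrt{\eta_\vartheta(z_i)}+1/n}{\sqrt{\eta_\star(z_i)}}\,\big(\lambda+H_\vartheta(z_i')\big).\tag{10}$$

For fixed $\vartheta$, the factors on the right are conditionally independent. Let $H,H'$ be the values of $H_\vartheta$ at the two pairs with index $i$. The $i$th factor has conditional mean at most
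$$\tfrac12(\lambda-H)(\lambda+H')+\tfrac12(\lambda-H')(\lambda+H)=\lambda^2-HH'\le\lambda^2.$$
So the right side of (10) has mean at most $e^{2\sqrt2}(2n^3+1)^p$.

At $\theta=\hat\theta$, the product of square roots on the left is at least $e^{-1/2}$. Integrating out the independent copy gives
$$\mathbb E\big(1+\bar H(\hat\theta)\big)^n\le28\,(2n^3+1)^p.$$
Now use Markov's inequality and the bound $\log_2(1+t)\ge t$ on $[0,1]$. With probability at least $1-\delta$,
$$n\bar H(\hat\theta)\le p\log_2(2n^3+1)+\log_2(28/\delta).\tag{11}$$

**Step 2: from pairs to densities.** Fix $\theta\in\Theta$ and let $g=\sqrt{q_{\theta^\star}/q_\theta}$. Then
$$2H_\theta\ge1-(1-H_\theta)^2=\frac{s_\theta s_\theta'\,(\Delta g)^2}{(s_\theta+s_\theta')(s_\star+s_\star')}.$$
Integrate against the symmetrized law $\frac12(s_\star+s_\star')\Lambda$ of a data pair. This gives $2\bar H(\theta)\ge\mathcal B_{q_\theta}(g)$.

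By (5) and truncation, $\tau\mathcal B_{q_\theta}(g)\ge\mathrm{Var}_{q_\theta}(g)$. Finally,
$$\mathrm{Var}_{q_\theta}(g)=1-\Big(\int\sqrt{q_\theta q_{\theta^\star}}\,d\mu\Big)^2\ge\mathrm{TV}(q_\theta,q_{\theta^\star})^2.$$
Combining these inequalities with (11) proves the theorem. ∎
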